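# Maximum Likelihood for Partially Observed McKean-Vlasov Diffusions with Logarithmically Many Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a partially observed McKean-Vlasov diffusion is commonly approximated by replacing the law of the signal with the empirical measure of $N$ particles. This article asks how large the particle systems must be for a record of $T$ observations, if the resulting parameter estimates may be combined linearly. We treat diffusions on the torus with exponentially stable mean-field dynamics, without assuming that the interaction is small. For $2\le R\le e^n$ we give explicit weights on the sizes $N\le n$, of absolute sum at most $R$, for which the combination is within $C\exp\{-c\,n^{1/3}(\log R)^{2/3}\}$ of the exact maximum likelihood estimator. The constants do not depend on $T$, and depend on the data only through a non-degeneracy constant. Hence $\mathcal O(\log T)$ particles, or $\mathcal O(\log^3T)$ particles with $R=2$, give any polynomial accuracy in $T$. A matching lower bound shows that the exponents $1/3$ and $2/3$ are optimal.

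## 1 Introduction

We study the estimation of static parameters of a McKean-Vlasov (MV) stochastic differential equation from $T$ noisy, discrete-time observations of one trajectory. The drift depends on the law of the process, which is unknown, so the model must be approximated before the usual state-space methods [5] apply.

Jasra, Maama and Tempone [12] replace the law by the empirical measure of an independent system of $N$ particles and average the likelihood over that system. The same device is used for Bayesian inference in [13, 16], and auxiliary particle systems are used for online estimation in [19]. The estimator of [12] is a randomized linear combination of parameter estimates, computed on levels $l\le L$ with the remarkably small particle numbers $N_l=lL$. Its expectation telescopes to the top level, and the rate at which its bias decays is left open there. This suggests a question. Do the estimates obtained from such small systems already determine the exact maximum likelihood estimator (MLE) to high accuracy, however long the record is?

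A single small system does not. Its weak error is of order $1/N$, which is below a statistical error $T^{-1/2}$ only if $N\gg\sqrt T$. Chassagneux, Szpruch and Tse [6] expanded the weak error to any fixed order in $1/N$ and proposed Romberg extrapolation in $N$; this is the closest earlier work. Fixed-order expansions on bounded time intervals also appear in [11, 17]. Time-uniform results include the first-order bound of [8], the second-order expansion of [4] and the correlation estimates of [2].

These results concern the unconditioned particle system and do not answer the question. The likelihood is a product of $T$ factors, each carrying a particle error, and the constants in [13] grow exponentially with $T$. For us $T$ can be exponentially large in $N$. Conditioning on the data also changes the law of the particles, and the maximizer is a nonlinear function of the likelihood.

The contributions of this article are:

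- We prove that extrapolation in $1/N$ of the normalized log-likelihood, and of its maximizer, converges geometrically in the order, uniformly in $T$ and in the data.
- We find the optimal trade-off between the largest particle number and the size of the weights, with matching upper and lower bounds.
- We verify the stability assumption for the Kuramoto model throughout its subcritical phase, including repulsive coupling of any strength.

For the first point, we let the particle dynamics act on polynomials of degree at most $m$ in the fluctuation of the empirical measure. On that space $1/N$ can be replaced by a complex number of modulus $\mathcal O(1/m)$, and the resulting operators are small perturbations of those of the exact filter. The perturbation step follows an idea of Ruelle [18]; see [10] for analyticity in hidden Markov models.

For the second point we borrow from approximation theory. The cubic scaling of polynomials that are bounded at the points $1/N$ appears in [21]; see also [7]. Our nodes and test polynomials adapt constructions from [14, 20], and well-conditioned extrapolation is used for Hamiltonian simulation in [15].

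Section 2 formulates the problem. Section 3 gives the method and the theorems, and Section 4 treats two examples. The assumptions and proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 Model

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, let $\sigma>0$, and let $\Theta\subset\mathbb R^{d_\theta}$ be compact. The signal solves
$$dX_t=\int_{\mathbb T}\xi_\theta(X_t,x)\,\mu_{t,\theta}(dx)\,dt+\sigma\,dW_t,\qquad X_0\sim\mu_0,\tag{2.1}$$
where $\mu_{t,\theta}$ is the law of $X_t$. The initial law $\mu_0$ is arbitrary and may be a Dirac mass. Given the signal, the observations $Y_1,\dots,Y_T$ are independent with densities $G_\theta(X_t,\cdot)$.

### 2.2 Particle Approximation

Let $X^1,\dots,X^N$ solve (2.1) with $\mu_{t,\theta}$ replaced by $\mu^N_{t,\theta}=\frac1N\sum_j\delta_{X^j_t}$. They have independent Brownian motions and independent initial values of law $\mu_0$. Let $X$ solve the same equation, with its own Brownian motion and initial value, without contributing to $\mu^N_{t,\theta}$. Set
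$$p^N_\theta(y_{1:T})=\mathbb E\Big[\prod_{t=1}^TG_\theta(X_t,y_t)\Big],\qquad \ell^N_T(\theta)=\frac1T\log p^N_\theta(y_{1:T}).$$
This is the modified likelihood of [12, Section 3.3.1], without time discretization. Let $\theta^N$ be any maximizer of $\ell_T^N$ on $\Theta$. The value $N=\infty$ refers to (2.1), with $1/\infty=0$, so that $\theta^\star=\theta^\infty$ is the MLE.

For $\gamma>0$, call the data **$\gamma$-regular** if $\Theta$ contains the ball of radius $\gamma$ about $\theta^\star$ and
$$\ell^\infty_T(\theta)\le\ell^\infty_T(\theta^\star)-\gamma|\theta-\theta^\star|^2\qquad\text{for all }\theta\in\Theta.\tag{2.2}$$
The data are fixed throughout and need not come from the model.

## 3 Methodology and Theory

### 3.1 Introduction

We estimate $\theta^\star$ by $\sum_Nw_N\theta^N$, where $w$ is a finitely supported real sequence. Write $\|w\|=\sum_N|w_N|$. We say that $w$ has **order $m$** if $\sum_Nw_NQ(1/N)=Q(0)$ for every polynomial $Q$ of degree less than $m$.

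### 3.2 Choosing the Particle Numbers

Any distinct sizes $N_0,\dots,N_{m-1}$ carry weights of order $m$, namely the Lagrange weights
$$w_{N_j}=\prod_{i\ne j}\frac{N_j}{N_j-N_i}.\tag{3.1}$$
Given $q\ge1$ and $0<a\le m$, we use
$$N_j=\Big\lceil\frac{2qm^3}{a^2+j^2}\Big\rceil+m-1-j,\qquad j=0,\dots,m-1.\tag{3.2}$$
By Lemma A.5 these sizes lie in $[qm,\,3qm^3/a^2]$, and $\|w\|\le e^{4a}$ for every $m$.

### 3.3 Final Algorithm

1. Choose $(m,q,a)$ and compute (3.2) and (3.1).
2. For each $j$, maximize $\ell_T^{N_j}$. These problems can be solved in parallel.
3. Return $\sum_jw_{N_j}\theta^{N_j}$.

### 3.4 Discussion of Methodology

In practice Step 2 is done by simulation, which is why $\|w\|$ matters. A root mean square error $\epsilon$ in each $\theta^N$ contributes at most $\|w\|\epsilon$ to the output. One can also randomize, in the manner of [12]: draw $N$ with probability $|w_N|/\|w\|$ and return $\|w\|\operatorname{sgn}(w_N)$ times an estimate of $\theta^N$. This inflates the second moment by at most $\|w\|^2$.

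Our results isolate the particle bias. They do not cover the Euler error or the stochastic approximation scheme of [12].

### 3.5 Theory

The assumptions are stated in Section A.3. They require smooth coefficients, analytic dependence on $\theta$, and exponential stability of the mean-field dynamics.

**Theorem 3.1.** *Assume (A1–3) and let $\gamma,b>0$. There exist $C,q\ge1$ such that, for all $m,T\in\mathbb N$, all data $y_{1:T}$ and all $w$ of order $m$ supported on $\{N\ge qm\}$,*
$$\sup_{\theta\in\Theta}\Big|\sum_Nw_N\ell^N_T(\theta)-\ell^\infty_T(\theta)\Big|\le C\|w\|e^{-bm}.\tag{3.3}$$
*If the data are $\gamma$-regular, then also*
$$\Big|\sum_Nw_N\theta^N-\theta^\star\Big|\le C\|w\|e^{-bm}.\tag{3.4}$$

This applies to the particle numbers of [12]. Take $b=5$, $L\ge q$, $m=\lfloor L/q\rfloor$ and the sizes $L,2L,\dots,mL$. Then (3.1) gives the weights $(-1)^{m-j}j^m/(j!(m-j)!)$ of [6], with $\|w\|\le(2e)^m$. The error is therefore at most $Ce^{-cL}$, for every $T$.

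The sizes (3.2) do better.

**Theorem 3.2.** *Assume (A1–3) and let $\gamma>0$. There exist $C,c>0$ with the following property. For every $n\in\mathbb N$ and $2\le R\le e^n$ there are weights on $\{1,\dots,n\}$, independent of $T$ and of the data, with $\|w\|\le R$, for which the errors in (3.3) and, for $\gamma$-regular data, in (3.4) are at most*
$$C\exp\{-c\,n^{1/3}(\log R)^{2/3}\}.$$

Thus an error $\mathcal O(T^{-p})$, for any $p>0$, is reached with $n=\mathcal O(\log^3T)$ and $R=2$. It is also reached with $n=\mathcal O(\log T)$ and $R=T^\epsilon$, for any $\epsilon>0$. In particular, if the data are $\gamma$-regular with probability tending to one, the combination inherits any $\sqrt T$ limit theorem that holds for the MLE.

**Theorem 3.3.** *There is a compact family of models, given in Section 4.2, on which Theorem 3.2 holds with common constants, and for which the following is true. For every $n\in\mathbb N$, $2\le R\le e^n$ and $w$ on $\{1,\dots,n\}$ with $\|w\|\le R$, some member of the family satisfies*
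$$\Big|\sum_Nw_N\theta^N-\theta^\star\Big|\ge\exp\{-C\,n^{1/3}(\log R)^{2/3}\},$$
*where $C$ is an absolute constant.*

With bounded weights, a worst-case accuracy $\epsilon$ therefore takes exactly of order $\log^3(1/\epsilon)$ particles. The lower bound already holds at $T=1$. It shows that the horizon-uniform rate is optimal; we do not claim that $\log T$ particles are necessary for statistical efficiency.

## 4 Examples

### 4.1 The Stochastic Kuramoto Model

Let $d=1$ and $\xi_\theta(x,x')=\theta+K\sin(x'-x)$. The dynamics in [12] have $K=-1$ and $\sigma=0.15$. Unlike [12], we observe the phase modulo $2\pi$, for instance with wrapped Gaussian noise. Then (A1–2) hold. We check that **(A3) holds for every $K<\sigma^2$**, with $\mu_*$ uniform.

The linearized operator is diagonal in the Fourier basis. Its eigenvalues are $-\sigma^2k^2/2+\mathrm ik\theta+\frac K2\mathbb I_{\{|k|=1\}}$ for $k\ne0$, which gives (A3)(ii).

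Let $\mathrm{Ent}_t$ and $I_t$ be the entropy and Fisher information of a solution relative to $\mu_*$, and let $\hat\mu_t$ be its first Fourier coefficient. Integration by parts gives
$$\tfrac d{dt}\mathrm{Ent}_t=-\tfrac{\sigma^2}2I_t+K|\hat\mu_t|^2.$$
The logarithmic Sobolev inequality on the circle [9] reads $I_t\ge2\,\mathrm{Ent}_t$. The entropy inequality and $\int e^{u\cos x}\mu_*(dx)\le e^{u^2/4}$ give $|\hat\mu_t|^2\le\mathrm{Ent}_t$. So $\mathrm{Ent}_t$ decays at rate $\sigma^2-\max(K,0)$. Since the drift is bounded, $\mathrm{Ent}_1$ is bounded uniformly in the initial law. Pinsker's inequality now gives (A3)(i).

### 4.2 A Model with a Common Drift

Let $d=\sigma=T=1$, $\Theta=[-1,1]$ and $y_1=0$, with observations on the circle. Let $\mu_0$ have density $(1+\cos x)/2\pi$, and set
$$\xi(x,x')=\lambda\cos(x'-\alpha),\qquad G_\theta(x,y)=\frac1{2\pi}\Big(1+\frac13\cos(\theta-y)+\frac\beta3\cos(x+\varphi+\theta-y)\Big).$$
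The family is indexed by $(\lambda,\beta,\alpha,\varphi)\in[-1,1]\times[0,\frac12]\times[0,2\pi]^2$. The mean-field flow is a rotation of the heat flow, and its linearization at the uniform law is $\frac12\Delta$. So (A1–3) hold.

With $\chi_N=\mathbb E[e^{\mathrm iX_1}]$ we have $2\pi p^N_\theta=1+\frac13\operatorname{Re}\{e^{\mathrm i\theta}(1+\beta e^{\mathrm i\varphi}\chi_N)\}$. Hence
$$\theta^N=-\arg(1+\beta e^{\mathrm i\varphi}\chi_N)\in[-\pi/6,\pi/6],\tag{4.1}$$
and the data are $\gamma$-regular for an absolute $\gamma$. The constants of Theorem 3.2 are uniform over the family, because in Proposition A.1 the four indices can be treated as further coordinates of $\theta$.

## Appendix A: Theoretical Results

### A.1 Structure

Sections A.2 and A.3 give the notation and assumptions. Section A.4 builds a holomorphic approximation of the log-likelihood (Proposition A.1) and bounds the weights. The theorems are proved in Sections A.5–A.7.

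### A.2 Notations

Fix an integer $s>d/2+2$. The complex Sobolev space $H^s$ on $\mathbb T$, with norm $\|\cdot\|_s$ and inner product $(\cdot,\cdot)_s$, is an algebra embedded in $C^2$. We write $\dot H^s$ for $H^s$ modulo constants, normed through mean-zero representatives, and $\langle\nu,f\rangle=\int f\,d\nu$. Define
$$B_\theta f(x,x')=\xi_\theta(x,x')\cdot\nabla f(x),$$
$$L_{\theta,\nu}f=\frac{\sigma^2}2\Delta f+\int B_\theta f(\cdot,x')\nu(dx'),\qquad A_{\theta,\nu}f=L_{\theta,\nu}f+\int B_\theta f(x',\cdot)\nu(dx').$$
Thus $A_{\theta,\nu}$ is the linearization at $\nu$ of the mean-field equation, acting on test functions modulo constants. Let $\Phi_{t,\theta}\nu$ be the law of (2.1) at time $t$ when started from $\nu$. Set $\psi_k(z)=\prod_{j=0}^{k-1}(1-jz)$, so that $\psi_k(1/N)$ is the probability that $k$ uniform draws from $N$ labels are distinct.

Tensor products are Hilbert tensor products. An operator bound, or an inequality between quadratic forms, that involves one or two factors holds with the same constant when further factors are attached. To see this, expand in an orthonormal basis of those factors.

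The constants $C,c>0$ and $\varrho\in(0,1)$ may change between lines. They never depend on $N$, $m$, $t$, $T$ or the data.

### A.3 Model Structure and Assumptions

There is a complex neighbourhood $\mathsf O$ of $\Theta$ such that the following hold.

**(A1)** For every $k$, the map $\theta\mapsto\xi_\theta\in C^k(\mathbb T\times\mathbb T)$ is holomorphic and bounded on $\mathsf O$. It is real for real $\theta$.

**(A2)** We have $G_\theta=e^{g_\theta}$, where $\theta\mapsto g_\theta(\cdot,y)\in H^s$ is holomorphic on $\mathsf O$, real for real $\theta$, and bounded uniformly in $(\theta,y)$.

**(A3)** For each $\theta\in\Theta$ there is a stationary law $\mu_*$ such that:

- (i) $\sup_\nu\|\Phi_{t,\theta}\nu-\mu_*\|_{\rm TV}\le Ce^{-ct}$, with constants that may depend on $\theta$;
- (ii) all eigenvalues of $A_{\theta,\mu_*}$ on $\dot H^s$ have negative real part.

#### A.3.1 Discussion of Assumptions

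(A2) is a smooth and uniform version of the two-sided bound on $G_\theta$ in [12]. Conditions of the type (A3) underlie time-uniform propagation of chaos; see [8] for weak interactions and $H$-stable potentials. They exclude the synchronized Kuramoto model, whose empirical measure leaves the mean-field solution on the time scale $N$ [3].

### A.4 Technical Results

Fix $\theta_0\in\Theta$ and write $\mu_t=\mu_{t,\theta_0}$, $L_t=L_{\theta_0,\mu_t}$ and $A_t=A_{\theta_0,\mu_t}$. The system of Section 2.2 is run at a real $\theta$ near $\theta_0$, with $N\in\mathbb N\cup\{\infty\}$ and filtration $(\mathcal F_t)$. Set $\eta_t=\mu^N_{t,\theta}-\mu_t$, which has total mass zero.

**Lemma A.1.** *There are an equivalent inner product $(\cdot,\cdot)$ on $\dot H^s$ and a continuous integrable function $\kappa\ge0$ on $[0,\infty)$ such that*
$$2\operatorname{Re}((A_t-\kappa_t)f,f)\le-c\|f\|_{s+1}^2\qquad(t\ge0,\ f\in\dot H^{s+2}).$$

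*Proof.* The operator $A=A_{\theta_0,\mu_*}$ is $\frac{\sigma^2}2\Delta$ plus a bounded map $\dot H^{s+1}\to\dot H^s$. It therefore has compact resolvent and generates an analytic semigroup, which decays exponentially by (A3)(ii). Young's inequality gives
$$2\operatorname{Re}(Af,f)_s\le-\tfrac{\sigma^2}2\|f\|^2_{s+1}+C_0\|f\|_s^2.$$
Define
$$(f,f')=(f,f')_s+C_0\int_0^\infty(e^{uA}f,e^{uA}f')_s\,du.$$
Then $2\operatorname{Re}(Af,f)\le-\frac{\sigma^2}2\|f\|_{s+1}^2$. By (A3)(i), $\|(A_t-A)f\|_s\le Ce^{-ct}\|f\|_{s+1}$. Young's inequality now gives the claim with $\kappa_t=Ce^{-2ct}$. ∎

From now on $\dot H^s$ carries this inner product, and $|\eta|$ denotes the dual norm. It is equivalent to $\|\eta\|_{-s}$, and $|\eta_t|\le C$. Let $\mathbb P_t$, with expectation $\mathbb E_t$, be the law of the system reweighted by $\prod_{v=1}^tG_\theta(X_v,y_v)/p^N_\theta(y_{1:t})$.

**Lemma A.2.** *For every $\epsilon>0$ there are $\delta_\epsilon,c_\epsilon,C_\epsilon>0$ such that, if $|\theta-\theta_0|<\delta_\epsilon$, $N>1/\delta_\epsilon$, $t\in\{0,\dots,T\}$ and $u\ge t$, then*
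$$\mathbb P_t(|\eta_u|>\epsilon)\le C_\epsilon e^{-c_\epsilon N}.$$

*Proof.* Start the particles from any configuration. Let $\nu$ be a probability measure and put $\zeta_u=\mu^N_{u,\theta}-\Phi_{u,\theta_0}\nu$. The drift of $\zeta_u$ is $\frac{\sigma^2}2\Delta\zeta_u-\nabla\cdot\mathsf j_u$, where (A1) gives $\|\mathsf j_u\|_{-s}\le C(\|\zeta_u\|_{-s}+|\theta-\theta_0|)$. Itô's formula and Young's inequality yield
$$\|\zeta_u\|_{-s}^2\le\|\zeta_0\|_{-s}^2+C\int_0^u\big(\|\zeta_v\|_{-s}^2+|\theta-\theta_0|^2+N^{-1}\big)dv+M_u.$$
Here $M$ is a continuous martingale with quadratic variation at most $Cu/N$.

By (A3)(i), choose an integer $\tau$ such that $|\Phi_{\tau,\theta_0}\nu-\Phi_{\tau,\theta_0}\nu'|\le\epsilon/2$ for all $\nu,\nu'$. Suppose that $|\zeta_0|$, $|\theta-\theta_0|$ and $1/N$ are small enough. Gronwall's lemma and the exponential martingale inequality then give $\sup_{u\le\tau}|\zeta_u|\le\epsilon/2$ outside an event of probability $e^{-c_\epsilon N}$.

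For $u\ge\tau$, apply this from time $u-\tau$ with $\nu=\mu^N_{u-\tau,\theta}$. It gives
$$\mathbb P(|\eta_u|>\epsilon\mid\mathcal F_{u-\tau})\le e^{-c_\epsilon N}.$$
All but at most $\tau$ of the factors $G_\theta(X_v,y_v)$, $v\le t$, are $\mathcal F_{u-\tau}$-measurable. Each of the others lies in $[1/C,C]$, so the reweighting costs at most $C^{2\tau}$.

For $u<\tau$, take $\nu=\mu_0$ and control $|\eta_0|$ by $\mathbb E|\eta_0|\le CN^{-1/2}$ and McDiarmid's inequality. There are then at most $\tau$ factors in total. ∎

We next let the dynamics act on polynomials in $\eta_t$. Fix $m\in\mathbb N$ and $r\in(0,1]$. Until $r$ is chosen in Proposition A.1, constants do not depend on it. Put $r_t=r\exp(-\int_t^\infty\kappa_u\,du)$, so that $r/C\le r_t\le r$. Define
$$\mathcal H=\bigoplus_{k=0}^mH^s\otimes(\dot H^s)^{\otimes k},\qquad[F]_t=\sum_kr_t^{-k}\langle\delta_{X_t}\otimes\eta_t^{\otimes k},F_k\rangle\quad(F\in\mathcal H).$$
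Then
$$|[F]_t|\le C\sum_k\|F_k\|\,(|\eta_t|/r_t)^k.\tag{A.1}$$

Number the factors of $F_k$ by $0,\dots,k$. Let $\|F_k\|_{(j)}$ be the tensor norm with the $H^{s+1}$ norm in factor $j$. Set $\mathcal E_k(F)=\sum_{j=0}^k\|F_k\|^2_{(j)}$ and $\mathcal E=\sum_k\mathcal E_k$. Only one factor changes in each term, so
$$(k+1)\|F_k\|^2\le C\,\mathcal E_k(F).\tag{A.2}$$

For smooth $f$, the drift of $f(X_t)$ is $L_{\theta,\mu_t}f(X_t)+\langle\delta_{X_t}\otimes\eta_t,B_\theta f\rangle$. The drift of $\langle\eta_t,f\rangle$ is
$$\langle\eta_t,A_{\theta,\mu_t}f\rangle+\langle\mu_t^{\otimes2},(B_\theta-B_{\theta_0})f\rangle+\langle\eta_t^{\otimes2},B_\theta f\rangle.$$
The covariation rate of $\langle\eta_t,f\rangle$ and $\langle\eta_t,f'\rangle$ is $\frac{\sigma^2}N\langle\mu_t+\eta_t,\Gamma(f\otimes f')\rangle$, where $\Gamma(f\otimes f')=\nabla f\cdot\nabla f'$. Neither process has any covariation with $X$.

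By the product rule, the drift of $[F]_t$ is therefore obtained by applying two operators to $F$. The first, $\mathcal G^0_t$, is the sum of $L_t$ in factor $0$ and of $A_t-\kappa_t$ in each other factor. The second is the sum of the following terms, with $z=1/N$.

| Operator | Applied to | New degree |
|---|---|---|
| $L_{\theta,\mu_t}-L_t$ | factor $0$ | $k$ |
| $A_{\theta,\mu_t}-A_t$ | each factor $j\ge1$ | $k$ |
| $r_t^{-1}\langle\mu_t^{\otimes2},(B_\theta-B_{\theta_0})\,\cdot\,\rangle$ | each factor $j\ge1$ | $k-1$ |
| $r_tB_\theta$ | each factor $j\ge0$ | $k+1$ |
| $z\sigma^2r_t^{-1}\Gamma$ | each pair $1\le j<j'$ | $k-1$ |
| $z\sigma^2r_t^{-2}\langle\mu_t,\Gamma\,\cdot\,\rangle$ | each pair $1\le j<j'$ | $k-2$ |

Split this second operator as $\mathcal G^1_t+\mathcal G'_t$, where $\mathcal G'_tF$ is the component of degree $m+1$. Then $\mathcal G_t=\mathcal G^0_t+\mathcal G^1_t$ acts in $\mathcal H$, and it is defined for complex $(\theta,z)$. Set
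$$\varepsilon=r+\frac{|\theta-\theta_0|}r+\frac{m|z|}{r^2}.$$
For $t\in\mathbb N$, let $U_t$ be the map $F(t)\mapsto F(t-1)$ for the backward equation $\partial_uF+\mathcal G_uF=0$. Let $U^0_t$ be the same map for $\mathcal G^0$.

**Lemma A.3.** *For $\varepsilon$ below a positive constant, $U_t$ is bounded on $\mathcal H$ and holomorphic in $(\theta,z)$. Moreover*
$$\|U_t-U^0_t\|\le C\varepsilon,\qquad\int_{t-1}^t\|\mathcal G'_uF(u)\|\,du\le C\sqrt m\,\|F(t)\|.$$

*Proof.* By (A1), $B_\theta$ is bounded from $H^{s+1}$ to $H^s\otimes H^s$ and is Lipschitz in $\theta$. To treat $\Gamma$, write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ for $\omega\in\mathbb Z^d$. We have
$$\langle\omega+\omega'\rangle^s|\omega||\omega'|\le C\big(\langle\omega\rangle^{s+1}\langle\omega'\rangle+\langle\omega\rangle\langle\omega'\rangle^{s+1}\big),\qquad\sum_\omega\langle\omega\rangle^{2-2s}<\infty.$$
The Cauchy-Schwarz inequality in Fourier variables gives $\|\Gamma f\|_s^2\le C(\|f\|_{(1)}^2+\|f\|_{(2)}^2)$ for a tensor $f$ with two factors.

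Each factor belongs to fewer than $m$ pairs. So every row of the table, applied to $F_k$, has norm at most
$$C\varepsilon\sum_j\|F_k\|_{(j)}\le C\varepsilon\sqrt{(k+1)\mathcal E_k(F)}.\tag{A.3}$$
The degree changes by at most two. Hence (A.2) and (A.3) give
$$|(\mathcal G^1_uF,F')|\le C\varepsilon\sqrt{\mathcal E(F)\mathcal E(F')}.\tag{A.4}$$
Lemma A.1 in the factors $j\ge1$, and Young's inequality in factor $0$, give
$$2\operatorname{Re}(\mathcal G^0_uF,F)\le-c\,\mathcal E(F)+C\|F\|^2.\tag{A.5}$$
Only factor $0$ contributes to the last term, so its constant does not depend on $m$.

For fixed $m$, the operator $\mathcal G_u$ is $\frac{\sigma^2}2$ times the Laplacian in all variables, plus a bounded map from $\mathcal V=\{\mathcal E<\infty\}$ to $\mathcal H$. At time $u\le1$ the heat semigroup maps $\mathcal H$ to $\mathcal V$ with norm $\mathcal O(u^{-1/2})$. The Duhamel series therefore converges locally uniformly in $(\theta,z)$, which gives existence and holomorphy. For $F(t)\in\mathcal V$ the solution has $\partial_uF\in L^2(\mathcal H)$. This justifies the following energy estimates, which extend to $\mathcal H$ by density.

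For small $\varepsilon$, (A.4), (A.5) and Gronwall's lemma give $\int_{t-1}^t\mathcal E(F(u))\,du\le C\|F(t)\|^2$. With (A.3) this proves the second bound.

Let $E(u)$ be the difference between the solutions for $\mathcal G$ and $\mathcal G^0$, so that $E(t)=0$. Then
$$-\partial_u\|E\|^2\le-c\,\mathcal E(E)+C\|E\|^2+C\varepsilon\sqrt{\mathcal E(F)\mathcal E(E)}\le C\|E\|^2+C\varepsilon^2\mathcal E(F).$$
Gronwall's lemma proves the first bound. ∎

We now include the observations. Let $G_{\theta,t}$ be multiplication by $G_\theta(\cdot,y_t)$ in factor $0$. Put $\mathcal A_t=U_tG_{\theta,t}$ and $\mathcal A^0_t=U^0_tG_{\theta_0,t}$. By Lemma A.3 and (A2), $\|\mathcal A_t-\mathcal A_t^0\|\le C\varepsilon$.

For the exact model at $\theta_0$, let $K_t$ be the transition kernel from time $t-1$ to time $t$. Let $\pi_t$ be the filter, with $\pi_0=\mu_0$. Set
$$c_t=\pi_{t-1}(K_tG_{\theta_0,t}1),\qquad P_{u,t}=\frac{K_{u+1}G_{\theta_0,u+1}}{c_{u+1}}\cdots\frac{K_tG_{\theta_0,t}}{c_t},\qquad h_t=P_{t,T}1.$$
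We regard $h_t$ as an element of $\mathcal H$ of degree zero, and write $\Pi_tF=\pi_t(F_0)$. Then $c_t\in[1/C,C]$, $\|\Pi_t\|\le C$, and
$$\mathcal A^0_th_t=c_th_{t-1},\qquad\Pi_{t-1}\mathcal A^0_t=c_t\Pi_t,\qquad\Pi_th_t=1.$$

**Lemma A.4.** *We have $1/C\le h_t\le C$. For $\varepsilon$ below a positive constant, the recursion*
$$\tilde h_T=1,\qquad\tilde c_t=\Pi_{t-1}\mathcal A_t\tilde h_t,\qquad\tilde h_{t-1}=\tilde c_t^{-1}\mathcal A_t\tilde h_t$$
*is well defined and holomorphic in $(\theta,z)$. It satisfies $\|\tilde h_t-h_t\|\le C\varepsilon$ and $|\tilde c_t/c_t-1|\le C\varepsilon$.*

*Proof.* The drift and its spatial derivatives are bounded. Hence $K_t$ has a density in $[1/C,C]$ (see [1]) and maps $L^\infty$ to $H^s$ with norm at most $C$. The density bounds and $\pi_u(P_{u,t}1)=1$ give $1/C\le P_{u,t}1\le C$.

The map $f\mapsto P_{u,t}f/P_{u,t}1$ is a product of $t-u$ Markov kernels with a common Doeblin constant; this is the usual proof of filter forgetting [5, Section 4.3]. It follows that
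$$\|P_{u,t}f-\pi_t(f)P_{u,t}1\|_\infty\le C\varrho^{t-u}\|f\|_\infty.$$
By the smoothing property of $K_{u+1}$, the norm of $P_{u,t}$ on $H^s$ is at most $C$, and its norm on $\ker\pi_t$ is at most $C\varrho^{t-u}$.

In degree $k$ we have $\mathcal A^0_t=(K_tG_{\theta_0,t})\otimes S_t^{\otimes k}$, where $S_t$ is the unit-time backward propagator of $A_u-\kappa_u$. By Lemma A.1, $\|S_t\|\le\varrho$. Treating $k=0$ and $k\ge1$ separately, we obtain
$$\|\mathcal A^0_{u+1}\cdots\mathcal A^0_tF\|\le C\varrho^{t-u}c_{u+1}\cdots c_t\|F\|\qquad\text{if }\Pi_tF=0.\tag{A.6}$$

Put $d_t=\tilde h_t-h_t$, so that $d_T=0$. Suppose inductively that $\|d_v\|\le1$ for $v\ge t$. For such $v$, let $e_v=(\mathcal A_v-\mathcal A^0_v)\tilde h_v$, which has norm at most $C\varepsilon$. Then $\tilde c_v=c_v+\Pi_{v-1}e_v$, which gives the bound on $\tilde c_v$. Also
$$\tilde c_vd_{v-1}=\mathcal A^0_vd_v+\big(e_v-(\Pi_{v-1}e_v)h_{v-1}\big).$$
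The bracket lies in $\ker\Pi_{v-1}$ and has norm at most $C\varepsilon$. Iterating and using (A.6),
$$\|d_{t-1}\|\le C\varepsilon\sum_{j\ge0}\Big(\frac\varrho{1-C\varepsilon}\Big)^j\le C'\varepsilon.$$
For small $\varepsilon$ this is at most one, which closes the induction. Holomorphy follows from the recursion. ∎

**Proposition A.1.** *There are $\delta,C>0$ with the following property. For all $\theta_0\in\Theta$, $m,T\in\mathbb N$ and $y_{1:T}$ there is a holomorphic function $\Lambda_m(\theta,z)$ on $\{|\theta-\theta_0|<\delta,\ |z|<\delta/m\}$, bounded by $C$ and real at real points, such that*
$$|\ell^N_T(\theta)-\Lambda_m(\theta,1/N)|\le C2^{-m}$$
*for all $\theta\in\Theta$ with $|\theta-\theta_0|<\delta$ and all $m/\delta<N\le\infty$.*

*Proof.* It suffices to treat one $\theta_0$, since finitely many balls of half the resulting radii cover $\Theta$.

Fix a small $\varepsilon_0$, on which the constants $C$ below do not depend, and take $r=\varepsilon_0/2$. Choose $\delta$ so that $\varepsilon\le\varepsilon_0$ on the stated domain. Apply Lemma A.2 with $\epsilon=r_0/4$, and recall that $|\eta_u|\le C$. After decreasing $\delta$, we have for $N>m/\delta$, $u\ge t$ and $k\le m+1$,
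$$\mathbb E_t\big[(|\eta_u|/r_u)^k\big]\le4^{-k}+(C/r_0)^kC_\epsilon e^{-c_\epsilon N}\le2\cdot4^{-k}.\tag{A.7}$$

*Comparison with the likelihood.* Take $\theta$ real and $z=1/N$. All our operators then preserve real functions. Define
$$J_t=\mathbb E_t\big[[\tilde h_t]_t\big],\qquad c^N_t=p^N_\theta(y_{1:t})/p^N_\theta(y_{1:t-1}).$$
By (A.1), (A.7) and Lemma A.4, $|J_t-\mathbb E_t[h_t(X_t)]|\le C\varepsilon_0$. So for small $\varepsilon_0$ the numbers $J_t$, $\tilde c_t$ and $c^N_t$ all lie in $[1/C,C]$.

Let $F(u)$ solve the backward equation with $F(t)=G_{\theta,t}\tilde h_t$, so that $F(t-1)=\tilde c_t\tilde h_{t-1}$. By Itô's formula,
$$[F(u)]_u-\int_{t-1}^u[\mathcal G'_vF(v)]_v\,dv$$
is a martingale. This holds first for terminal values in $\mathcal V$, and then for all terminal values by density. Reweighting by an $\mathcal F_{t-1}$-measurable factor preserves the martingale property on $[t-1,t]$. Therefore
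$$c^N_tJ_t=\tilde c_tJ_{t-1}+\int_{t-1}^t\mathbb E_{t-1}\big[[\mathcal G'_uF(u)]_u\big]du.$$
The integrand has degree $m+1$. By (A.1), (A.7) and Lemma A.3, the integral has modulus at most $C\sqrt m\,4^{-m}$. Take logarithms and sum over $t$. The terms $\log J_t$ telescope and $J_T=1$, so
$$\Big|\log p^N_\theta(y_{1:T})-\log J_0-\sum_{t=1}^T\log\tilde c_t\Big|\le CT2^{-m}.\tag{A.8}$$

*The initial term.* If $\mu_0$ is a Dirac mass, then $J_0=1$. In general, expand $\mathbb E[\eta_0^{\otimes k}]$ according to which particle labels coincide. Partitions with a singleton block contribute zero. Any other partition has $j\le k/2$ blocks and contributes $z^{k-j}\psi_j(z)$ times a fixed tensor of dual norm at most $C^k$.

There are at most $\binom kjm^{k-j}$ partitions with $j$ blocks, and $|\psi_j(z)|\le2^j$ for $|z|\le1/m$. So $\mathbb E[\eta_0^{\otimes k}]$ is a polynomial in $z$, whose norm for such complex $z$ is at most $(C\sqrt{m|z|})^k$. After division by $r_0^k$ this is at most $(C\sqrt{\varepsilon_0})^k$.

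The term of degree zero in $J_0$ is $\Pi_0\tilde h_0=1$. Hence $J_0$ extends holomorphically to the stated domain, with $|J_0-1|\le\frac12$ for small $\varepsilon_0$. By (A.8), the function $\Lambda_m=T^{-1}(\log J_0+\sum_t\log\tilde c_t)$ has the required properties. ∎

**Lemma A.5.** *The sizes (3.2) are distinct and lie in $[qm,3qm^3/a^2]$. Their weights (3.1) satisfy $\|w\|\le e^{4a}$.*

*Proof.* Let $t_j=2qm^3/(a^2+j^2)$. Then $qm\le t_j\le N_j\le t_j+m$, which gives the range. For $i<j$ we have $N_i-N_j\ge t_i-t_j>0$. Also $(N_j/t_j)^{m-1}\le e^{m^2/t_j}\le e^{(a^2+j^2)/2m}$. Hence
$$|w_{N_j}|\le e^{(a^2+j^2)/2m}\prod_{i\ne j}\frac{a^2+i^2}{|i^2-j^2|}.$$
Put $D=m-1$. The last product equals
$$(2-\mathbb I_{\{j=0\}})\,\frac{a^2}{a^2+j^2}\,\frac{D!^2}{(D-j)!(D+j)!}\prod_{i=1}^D\Big(1+\frac{a^2}{i^2}\Big).$$
The ratio of factorials is $\prod_{i=1}^j\big(1-\frac{2i-1}{D+i}\big)\le e^{-j^2/2m}$. The final product is at most $\sinh(\pi a)/(\pi a)$. Since $\sum_{j\in\mathbb Z}a^2/(a^2+j^2)=\pi a\coth(\pi a)$, we obtain $\|w\|\le e^{a^2/2m}\cosh(\pi a)\le e^{4a}$. ∎

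### A.5 Proof of Theorem 3.1

Call a scalar or vector sequence $f(N)$, $N\in\mathbb N\cup\{\infty\}$, *almost holomorphic* with constants $(C,\delta,k_0)$ if the following holds. For each $k\ge k_0$ there is a function $\phi_k$, holomorphic and bounded by $C$ on $\{|z|<\delta/k\}$, such that $|f(N)-\phi_k(1/N)|\le C2^{-k/2}$ for $k/\delta<N\le\infty$.

*Step 1: extrapolating such a sequence.* Take an integer $M\ge\max(k_0,2b/\log2)$, and set $k=Mm$ and $q=\max(1,2e^bM/\delta)$. Let $Q$ be the Taylor polynomial of $\phi_k$ at zero, of degree $m-1$. Cauchy's inequalities give $|f(N)-Q(1/N)|\le3Ce^{-bm}$ for $qm\le N\le\infty$. As $w$ has order $m$ and $\|w\|\ge1$,
$$\Big|\sum_Nw_Nf(N)-f(\infty)\Big|\le6C\|w\|e^{-bm}.$$
With Proposition A.1 this proves (3.3). It remains to show that $N\mapsto\theta^N$ is almost holomorphic, with constants that depend only on the model and on $\gamma$.

*Step 2: a holomorphic critical point.* Let $\Lambda=\Lambda_k$ be centred at $\theta_0=\theta^\star$. In the variables $(\theta,kz)$ it is bounded on a fixed domain. Its derivatives up to order three in these variables are thus uniformly bounded on half of that domain.

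By (2.2) and Proposition A.1, for small real $v$,
$$\nabla_\theta\Lambda(\theta^\star,0)\cdot v+\tfrac12v^\top\mathsf Hv\le-\gamma|v|^2+C|v|^3+C2^{-k},\qquad\mathsf H=\nabla^2_\theta\Lambda(\theta^\star,0).$$
Use $\pm v$ with $|v|=2^{-k/3}$. For large $k$ this gives $\mathsf H\le-\gamma I$ and $|\nabla_\theta\Lambda(\theta^\star,0)|\le C2^{-k/3}$.

Choose $\delta'\le\min(\gamma,\delta)/2$ such that $\|\nabla^2_\theta\Lambda-\mathsf H\|\le\gamma/2$ for complex $|\theta-\theta^\star|\le\delta'$ and $k|z|\le\delta'$. Then choose $\delta''\le\delta'$ and $k_0$ such that $|\nabla_\theta\Lambda(\theta^\star,z)|\le\gamma\delta'/2$ for $k|z|<\delta''$ and $k\ge k_0$.

For these $z$, the map $\theta\mapsto\theta-\mathsf H^{-1}\nabla_\theta\Lambda(\theta,z)$ sends the complex ball $|\theta-\theta^\star|\le\delta'$ into itself, with Lipschitz constant $1/2$. Its fixed point $\phi_k(z)$ is bounded, holomorphic, and real for real $z$. For real $z$ and real $\theta$ in the ball, strong concavity gives
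$$\Lambda(\theta,z)\le\Lambda(\phi_k(z),z)-\tfrac\gamma4|\theta-\phi_k(z)|^2.\tag{A.9}$$

*Step 3: comparison with $\theta^N$.* Let $k/\delta''<N\le\infty$. Proposition A.1, applied at every centre, gives $\sup_\Theta|\ell^N_T-\ell^\infty_T|\le C(2^{-k}+\delta'')$. After decreasing $\delta''$ and increasing $k_0$, (2.2) forces $|\theta^N-\theta^\star|\le\delta'$.

Now $\phi_k(1/N)\in\Theta$, so $\ell^N_T(\theta^N)\ge\ell^N_T(\phi_k(1/N))$. With (A.9) and Proposition A.1 this gives
$$\tfrac\gamma4|\theta^N-\phi_k(1/N)|^2\le2C2^{-k}.$$
Thus $\theta^N$ is almost holomorphic, and Step 1 proves (3.4). ∎

### A.6 Proof of Theorem 3.2

Take $q$ from Theorem 3.1 with $b=5$. Set $a=(\log R)/(24q)$ and $m_*=(na^2/3q)^{1/3}$. Then $m_*$ is a constant multiple of $n^{1/3}(\log R)^{2/3}$, and $\log R\le n$ gives $a\le m_*/2$.

If $m_*<1$, put unit weight on $N=1$. Both errors are then bounded by a constant, which suffices.

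Otherwise let $m=\lfloor m_*\rfloor$, so that $m\ge m_*/2\ge a$. By Lemma A.5 the sizes (3.2) lie in $[qm,n]$, and $\|w\|\le e^{4a}\le\min(R,e^{4m})$. Theorem 3.1 bounds both errors by $Ce^{-m}\le Ce^{-m_*/2}$. ∎

### A.7 Proof of Theorem 3.3

Write $\mathsf Ef=\sum_Nw_Nf(N)-f(\infty)$, where a polynomial $Q$ is identified with the sequence $Q(1/N)$. Note that $|\mathsf Ef|\le2R\sup|f|$. In the model of Section 4.2, let $\epsilon=\max_{\lambda,\alpha}|\mathsf E\chi|$.

For $|u|\le1/2$ we have $|\arg(1+u)-\operatorname{Im}u|\le|u|^2$. By (4.1), a suitable choice of $(\lambda,\alpha,\varphi)$ gives an error of at least $\beta\epsilon-2R\beta^2$. At $\beta=\epsilon/4R\le1/2$ this equals $\epsilon^2/8R$. Set
$$j=\big\lceil(n\log^2(4R))^{1/3}\big\rceil.$$
Since $\log R\le j\le Cn^{1/3}(\log R)^{2/3}$, it suffices to prove that $\epsilon\ge e^{-Cj}$.

*Step 1: the model generates the polynomials $\psi_k$.* All particles and the signal have the same drift, so each equals its initial value plus its Brownian motion plus a common shift $D_t$. Let $Z_t=\frac1N\sum_ie^{\mathrm i(X^i_0+W^i_t)}$, with $Z_t=\frac12e^{-t/2}$ for $N=\infty$. Then
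$$\dot D_t=ue^{\mathrm iD_t}Z_t+ve^{-\mathrm iD_t}\overline{Z_t},\qquad D_0=0,$$
where $(u,v)=\frac\lambda2(e^{-\mathrm i\alpha},e^{\mathrm i\alpha})$. Moreover $\chi_N=\frac12e^{-1/2}\Psi_N(u,v)$, where $\Psi_N=\mathbb E[e^{\mathrm iD_1}]$.

For any complex $|u|,|v|<1/6$, the solution satisfies $|D_t|\le1$ on $[0,1]$. So $\Psi_N$ is holomorphic and bounded by $e$ on this bidisc. For $v=0$ the equation integrates to
$$e^{\mathrm iD_1}=\Big(1-\frac{\mathrm iu}N\sum_iV_i\Big)^{-1},\qquad V_i=e^{\mathrm iX^i_0}\int_0^1e^{\mathrm iW^i_t}dt.$$
By the choice of $\mu_0$, we have $\mathbb E[V_i]=\rho:=1-e^{-1/2}>1/3$ and $\mathbb E[V_i^k]=0$ for $k\ge2$. Only products over distinct particles survive in the expectation, so for all $N\le\infty$,
$$\Psi_N(u,0)=\sum_{k\ge0}(\mathrm i\rho u)^k\psi_k(1/N).$$

*Step 2: extracting a coefficient.* The function
$$f_k(\zeta)=\frac1{2\pi}\int_0^{2\pi}\mathsf E\Psi(\zeta e^{-\mathrm i\alpha},\zeta e^{\mathrm i\alpha})\,e^{\mathrm ik\alpha}\,d\alpha$$
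is holomorphic and bounded by $2eR$ for $|\zeta|<1/6$. Its coefficient of $\zeta^k$ is $(\mathrm i\rho)^k\mathsf E\psi_k$. On $[-1/72,1/72]$ it is bounded by $4\epsilon$, and it is within $R\,12^{-K}$ of its Taylor polynomial of degree $K$.

By Bernstein's lemma, a polynomial of degree $K$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^K$ on the unit disc. Its coefficients are thus at most $3^K$. After rescaling, we obtain for $K\ge k$,
$$|\mathsf E\psi_k|\le216^k\big(4\cdot3^K\epsilon+R\,4^{-K}\big).$$

*Step 3: general polynomials.* Let $Q$ have degree less than $k$, with $|Q(1/N)|\le1$ for $N\le k$. Newton interpolation at $1,\frac12,\dots,\frac1k$ gives $Q=\sum_{i=1}^kb_i\psi_i$. The formula for divided differences shows that
$$|b_i|\le\frac1{(i-1)!}\sum_{N=1}^i\binom iNN^{i-1}\le(2e)^i.$$
Hence, for $K\ge k$,
$$|\mathsf EQ|\le C^k\big(3^K\epsilon+R\,4^{-K}\big).\tag{A.10}$$

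*Step 4: a test polynomial.* If $j\ge n/2$, take $Q=\psi_{n+1}$ and $k=n+1$. Then $\mathsf EQ=-1$.

If $j<n/2$, let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $j$, transported affinely from $[-1,1]$ to $[1/n,1/j]$. Then
$$|\mathrm{Ch}(0)|\ge\frac12\Big(\frac{1+\sqrt{j/n}}{1-\sqrt{j/n}}\Big)^j\ge\frac12e^{2j^{3/2}/\sqrt n}\ge2R.$$
Take $Q=\psi_j\,\mathrm{Ch}/\mathrm{Ch}(0)$ and $k=2j\le n$. The factor $\psi_j(1/N)$ vanishes for $N<j$ and lies in $[0,1]$ otherwise. So $Q(0)=1$ and $|Q(1/N)|\le1/2R$ for $N\le n$, which gives $|\mathsf EQ|\ge1/2$.

In both cases (A.10) applies with $k\le3j$, and its left side is at least $1/2$. Choose $K$ to be a sufficiently large constant multiple of $j$, so that $C^kR\,4^{-K}\le1/4$. Then $\epsilon\ge\frac14C^{-k}3^{-K}\ge e^{-C'j}$. ∎
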